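# One Missing Depth Contour Can Hide Almost All of a Data Set

Claude

*Autonomous unpublished manuscript*

The complete list of halfspace depth contours determines a finite data set. We show that this can fail for nearly all data points when a single contour is withheld. For all $j\ge 33$ and $m\ge5$ we construct two bivariate data sets of size $n=2j+8+5m$, each in general position, that have the same contour at every level except $j$ and share only $2j+8$ points. Their $j$th contours can be made arbitrarily close. The number of shared points is optimal up to an additive constant of 10.

*AMS subject classifications:* 62G30, 62H05, 52C35.

*Key words and phrases:* location depth, depth contours, reconstruction, discrete tomography.

## 1. INTRODUCTION

Let $X_n$ be a data set of $n$ points in $\mathbb R^p$, with repetitions allowed. The *halfspace depth* $ldepth(\theta;X_n)$ of a point $\theta$ is the least number of observations in a closed halfspace containing $\theta$ (Tukey 1975, Donoho and Gasko 1992). The *depth contours* are the nested convex sets

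$$D_k(X_n)=\{\theta;\ ldepth(\theta;X_n)\ge k\},\qquad k=1,2,\dots$$

We will use them in the following form, which is Lemma 1 of Struyf and Rousseeuw (1999) after taking complements.

**LEMMA 1.** *The complement of $D_k(X_n)$ is the union of all open halfspaces that contain fewer than $k$ points of $X_n$.*

Struyf and Rousseeuw (1999) proved that the list of all contours determines $X_n$. Koshevoy (2002) obtained this for finitely many atoms with arbitrary weights, and Laketa and Nagy (2021) gave a simpler and faster reconstruction. Uniqueness also holds for distributions with smooth contours (Kong and Zuo 2010). It fails for general distributions (Nagy 2021), and even mutually singular finite measures can have the same depth (see Laketa and Nagy 2022, Example 2). Such counterexamples cannot be pairs of data sets, and sampling from them yields only approximate agreement of the depth functions.

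The reconstruction of Struyf and Rousseeuw proceeds inward. Whether a vertex of $D_k$ is an observation is decided from the observations already found on earlier contours. This raises the question of how much each decision really depends on the earlier ones. If one contour $D_j$ is withheld, can the others make up for it?

For $p=1$ they almost can, since only the $j$th smallest and the $j$th largest observation may be lost. One might expect the loss to be confined to the missing contour in higher dimensions as well. We will show that it can extend to all deeper observations. A bivariate data set is in *general position* if no three of its points are collinear.

**THEOREM 1.** *Let $j\ge33$ and $m\ge5$ be integers, put $n=2j+8+5m$, and let $0<\varepsilon<1$. There exist data sets $X_n,Y_n\subset\mathbb R^2$, each in general position, such that:*

(a) *$D_k(X_n)=D_k(Y_n)$ for every $k\ne j$;*

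(b) *both $D_j(X_n)$ and $D_j(Y_n)$ lie between $(1-\varepsilon)Q$ and $(1+\varepsilon)Q$, where $Q$ is a regular decagon centered at the origin;*

(c) *$X_n$ and $Y_n$ have exactly $2j+8$ points in common;*

(d) *some halfplane contains $m$ more points of $X_n$ than of $Y_n$.*

The two depth functions are therefore identical outside a thin band, on which they differ by at most one. Yet for $j=33$ the data sets share only 74 points, however large $n$ is. As $m\to\infty$ with $j$ fixed, the total variation distance between the empirical distributions tends to 1, and the probabilities they assign to one halfplane differ by an amount tending to $1/5$. To our knowledge, no earlier example shows that one contour can affect the identification of an unbounded number of deeper observations.

Two ingredients come from earlier work. As in Nagy (2021), the contours are governed by a few directions in which the two distributions have matching projections. The matching builds on a classical example from tomography, a regular polygon and a rotated copy of it (see Gardner and McMullen 1980). Matching projections do not suffice for finite data, because the line through each contour edge must pass through two observations of each data set. We meet this requirement by a recursion in which every new point of one set is determined by two earlier points of the other. A common frame of distant points allows the recursion to stop without a second contour being affected.

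Section 2 describes the construction and Section 3 compares the contours. Section 4 puts the data in general position. In Section 5 we prove that at least $\min(n,2j-2)$ points must always be shared, and we discuss higher dimensions.

## 2. CONSTRUCTION OF THE DATA SETS

For a unit vector $u$ we write $H(u,s)=\{x;\ u'x>s\}$, and $u^\perp$ is $u$ rotated counterclockwise by $90^\circ$. The indices $\nu$ and $\mu$ are taken modulo 10. Let $e_\nu$ and $u_\nu$ be the unit vectors at angles $36^\circ\nu$ and $36^\circ\nu+18^\circ$. Put

$$Q=\operatorname{conv}\{e_0,\dots,e_9\},\qquad h(u)=\max_\nu u'e_\nu,\qquad c=\cos18^\circ,\qquad \varphi=\frac{1+\sqrt5}{2}.$$

The edge $[e_\nu,e_{\nu+1}]$ of $Q$ lies on the line $u_\nu'x=c$ and is parallel to $e_{\nu+3}=-e_{\nu-2}$. We will use the identities

$$\cos54^\circ=c/\varphi,\qquad 2\cos72^\circ=1/\varphi,\qquad \sin54^\circ=\varphi^2\sin18^\circ. \tag{2.1}$$

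We start with a limiting model. Fix $\sigma$ with $\max(0.95,1-\varepsilon)<\sigma<1$ and define radii $r_0>r_1>r_2>\cdots$ by

$$r_{2l}=\varphi^{-l},\qquad r_{2l+1}=\sigma\varphi^{-l}.$$

Thus $r_{i+2}=r_i/\varphi$. Split $\{0,\dots,2m-1\}$ into the set $I_X$ of indices congruent to 0 or 3 modulo 4 and the set $I_Y$ of indices congruent to 1 or 2. Within this range, each set contains exactly one of $2l$ and $2l+1$, and exactly one of $i-2$ and $i$.

The $i$th *model ring* consists of the five points $r_ie_\nu$, with $\nu$ even if $i\in I_X$ and $\nu$ odd if $i\in I_Y$. Let $X^\circ$ and $Y^\circ$ be the unions of the model rings indexed by $I_X$ and $I_Y$. Each has $m$ points on each of five rays, which we call its *arms*. The arms of $Y^\circ$ are opposite to those of $X^\circ$.

**LEMMA 2.** *Let $Z^\circ$ be $X^\circ$ or $Y^\circ$, and put $N(u,s)=\#(Z^\circ\cap H(u,s))$.*

(i) *The positive values of $u_\nu'z$ for $z\in Z^\circ$ are, each occurring once: one of $r_0c$ and $r_1c$, all of $r_2c,\dots,r_{2m-1}c$, and one of $r_{2m}c$ and $r_{2m+1}c$. Hence $N(u_\nu,s)=i-1$ when $2\le i\le2m$ and $r_ic\le s<r_{i-1}c$.*

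(ii) *$N(u,r_ih(u))\ge i-3$ for all $u$ and $2\le i\le2m-1$.*

(iii) *$N(u,r_{2m}h(u))\ge2m-1$ for all $u$. If $u$ is one of the $e_\nu$, this count is at least $2m$.*

*Proof.* Let $I$ be the index set of $Z^\circ$. Exactly two arms make an acute angle with $u_\nu$, and these angles are $18^\circ$ and $54^\circ$. By (2.1), ring $l\in I$ contributes the values $r_lc$ and $r_{l+2}c$. This proves (i).

For general $u$, call $u'e/h(u)$ the *ratio* of the arm with direction $e$. Let $\beta\in[0^\circ,36^\circ]$ be the angle between $u$ and the nearest arm. There are two cases.

(A) If $\beta\ge18^\circ$, then $h(u)=\cos(36^\circ-\beta)$. The nearest arm has ratio at least $\cos36^\circ>0.8$. The next has ratio
$$\cos36^\circ-\sin36^\circ\tan(36^\circ-\beta)\ge1/\varphi.$$

(B) If $\beta\le18^\circ$, then $h(u)=\cos\beta$. The nearest arm has ratio 1. Its two neighbors have ratios $a_\pm=\cos72^\circ\pm\sin72^\circ\tan\beta$. In particular $a_+>0.3>\varphi^{-3}$ and $a_++a_-=1/\varphi$.

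To prove (ii), put $F(k)=\#\{l\in I;\ l<k\}$. By (i) we have $F(i)+F(i-2)=i-1$. An arm of ratio at least $\varphi^{-q}$ has at least $F(i-2q)$ points in $H(u,r_ih(u))$. The total is therefore at least $2F(i-2)$ in case (A), and at least $F(i)+F(i-6)$ in case (B). Four consecutive integers contain at most two elements of $I$, so both bounds are at least $i-3$.

For (iii), an arm of ratio $a$ has at least $m-q+1$ points in $H(u,r_{2m}h(u))$ whenever $a\sigma\varphi^q>1$. Since $\sigma>0.95$, ratios of at least $0.66$, $0.41$, $0.25$ and $0.16$ give at least $m$, $m-1$, $m-2$ and $m-3$ points, respectively.

In case (A) this yields $2m-1$ points, and $2m$ points when $\beta=36^\circ$. In case (B) it yields $2m-1$ points if $a_+\ge0.41$. Otherwise $a_->0.2$, and we obtain $m+(m-2)+(m-3)\ge2m$ points. The latter alternative includes $\beta=0$. ∎

The function $N$ is lower semicontinuous and the unit circle is compact. By Lemma 2(iii) we can therefore fix $\rho\in(r_{2m},r_{2m-1})$ and an angle $\alpha\in(0^\circ,1^\circ)$ such that, for both model sets,

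$$N(u,\rho h(u))\ge2m-1\ \text{ for all }u,\qquad N(v,\rho h(v))\ge2m\ \text{ for all }v\in V. \tag{2.2}$$

Here $V=V_X\cup V_Y$, where $V_X$ consists of $e_1,e_5,e_9$ rotated by $\alpha$, and $V_Y$ consists of $e_0,e_4,e_6$ rotated by $-\alpha$. Each triple has the origin in the interior of its convex hull. No two of the six vectors are parallel, and none is parallel to a $u_\nu$. We also fix $t$ with

$$r_{2m}c<t<\rho c. \tag{2.3}$$

Next we define the common part of the data sets, called the *frame*. It depends on a large parameter $R$ and consists of pairs of points, arranged in groups of three types.

1. For each $\nu=0,\dots,4$, a group of five pairs $\pm(R^ae_{\nu+3}+tu_\nu)$, where $a=1,\dots,5$.
2. For each $v\in V$, a group of two pairs $-2v\pm Rv^\perp$ and $-2v\pm2Rv^\perp$.
3. A further $j-33$ groups, each with a single pair $\pm Rg^\perp$.

The *normal* of a group is $u_\nu$, $v$ or $g$, respectively. The unit vectors $g$ are fixed so that no two groups have parallel normals. Writing

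$$b=j-1,$$

the frame has $25+12+(j-33)=b+5$ pairs, hence $2j+8$ points. The ten points of type 1 with $a=5$ are called *pivots*. We label them $w_0,\dots,w_9$ so that $w_\mu/R^5\to e_\mu$ as $R\to\infty$.

To leave room for general position, we allow every frame point and every point of the model rings 0 and 1 to be displaced by less than $1/R$. Any such choice is called *admissible*, and displaced frame points keep their names. Denote the points of the two displaced rings by $z_{0,\nu}$ and $z_{1,\nu}$.

The other rings are defined recursively. For $2\le i\le2m-1$, and $\nu$ of the parity belonging to ring $i$, put

$$
\begin{aligned}
L_{i,\nu}&=\text{the line through }w_{\nu+3}\text{ and }z_{i-2,\nu-1},\\
L_{i,\nu-1}&=\text{the line through }w_{\nu-3}\text{ and }z_{i-2,\nu+1},\\
z_{i,\nu}&=L_{i,\nu}\cap L_{i,\nu-1}.
\end{aligned}\tag{2.4}
$$

Rings $i$ and $i-2$ use opposite parities of $\nu$, so this defines ten lines and five points. By (2.1) and induction on $i$, they are well defined for large $R$, and

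$$z_{i,\nu}\to r_ie_\nu,\qquad L_{i,\mu}\to\{x;\ u_\mu'x=r_ic\}\qquad(R\to\infty), \tag{2.5}$$

uniformly over admissible choices.

Finally, $X_n$ consists of the frame and the rings with $i\in I_X$, and $Y_n$ consists of the frame and the rings with $i\in I_Y$. Both have $2j+8+5m$ points.

## 3. PROOF THAT THE CONTOURS COINCIDE

All quantities other than $R$ and the admissible displacements are now fixed. To prove a claim about halfplanes for all large $R$, it is enough to rule out a sequence of counterexamples with $R\to\infty$. The displacements may vary arbitrarily along such a sequence.

If the halfplanes are $H=H(u_R,s_R)$ with $s_R$ bounded above, we may pass to a subsequence on which $u_R\to u$ and $s_R\to s\in[-\infty,\infty)$. We then say that $H$ *has limit* $(u,s)$. By (2.5), $H$ eventually contains at least $N(u,s)$ ring points of the data set under consideration. Equality holds if no model point of that set lies on the limiting line.

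**LEMMA 3.** *Let $H$ have limit $(u,s)$ with $s\le3/2$. The following hold for large $R$.*

(i) *$H$ contains at least $b$ frame points. If it contains exactly $b$, then $u=u_\nu$ for some $\nu$, and $H$ contains neither $w_{\nu+3}$ nor $w_{\nu-2}$.*

(ii) *If $u$ is none of the $u_\nu$, then $H$ contains at least $b+3$ frame points.*

(iii) *If $H$ contains at most $b+3$ frame points, then either $u\in V$, or $u=u_\nu$ for some $\nu$ and $s\ge t$.*

(iv) *If $u=u_\nu$, $s>t$, and $H$ contains neither $w_{\nu+3}$ nor $w_{\nu-2}$, then $H$ contains exactly $b$ frame points.*

*Proof.* Say that $H$ *misses* a pair if it contains neither of its points. The two points of a pair tend to infinity in opposite directions, perpendicular to the normal of their group. If that normal is not parallel to $u$, then $H$ eventually contains exactly one of them. Hence all missed pairs belong to a single group. Since there are $b+5$ pairs, the group sizes give (i) and (ii).

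Suppose that $H$ misses the pair with exponent $a$ in the type 1 group with normal $u_\nu$. The sum of its two points tends to zero, so both have bounded inner product with $u_R$. Thus $R^au_R'e_{\nu+3}$ is bounded, and $R^{\tilde a}u_R'e_{\nu+3}\to0$ for every $\tilde a<a$. The inner products of $u_R$ with the two points of exponent $\tilde a$ therefore tend to $t$ and $-t$. That pair is eventually missed if $s>t$, and eventually not missed if $s<t$. Taking $a=5$ proves (iv).

In (iii) at least two pairs are missed. If their group has type 1, the preceding argument gives $s\ge t$. If it has type 2, then $u=\pm v$ with $v\in V$. We cannot have $u=-v$, because the midpoints of these pairs tend to $-2v$ and would eventually lie in $H$. ∎

For $2\le i\le2m-1$, let $Q_i$ be the intersection of the ten closed halfplanes that are bounded by the lines $L_{i,\mu}$ and contain the origin. For large $R$ it is a decagon, and its vertices tend to those of $r_iQ$.

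**LEMMA 4.** *For large $R$ and $2\le i\le2m-1$,*

$$D_{b+i}(X_n)=Q_i=D_{b+i}(Y_n).$$

*Proof.* Let $Z$ be either data set. Each line $L_{i,\mu}$ passes through a pivot $w$, a point of ring $i$ and a point of ring $i-2$. Exactly one of these two ring points belongs to $Z$, and we call it $z$. We first note that

$$Q_i\cap L_{i,\mu}\subseteq[z,w]. \tag{3.1}$$

Indeed, by (2.5) the order along the line $L_{i,\nu}$ of (2.4) is: $z_{i-2,\nu-1}$, the endpoint $z_{i,\nu}$ of the edge, the other endpoint of the edge, and $w_{\nu+3}$. The situation on $L_{i,\nu-1}$ is symmetric.

Consider the open halfplane beyond $L_{i,\mu}$. It has limit $(u_\mu,r_ic)$, where $r_ic>t$. The pivot $w$ is on its boundary. The opposite pivot equals $-w+o(1)$ and is therefore not in the halfplane either. By Lemma 3(iv), the halfplane contains $b$ frame points.

By Lemma 2(i), exactly $i-1$ model points of $Z$ lie beyond the limiting line, and exactly one lies on it. The latter corresponds to $z$, which lies on $L_{i,\mu}$ itself. The halfplane thus contains $b+i-1$ points of $Z$. Applying Lemma 1 to the ten lines gives $D_{b+i}(Z)\subseteq Q_i$.

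For the reverse inclusion, let $H$ be an open halfplane that meets $Q_i$ and has limit $(u,s)$. Then $s\le r_ih(u)$. We must show that $H$ contains at least $b+i$ points of $Z$. There are three possibilities.

(1) The vector $u$ is none of the $u_\mu$. Lemmas 3(ii) and 2(ii) give at least $(b+3)+(i-3)$ points.

(2) We have $u=u_\mu$, and $H$ contains at least $b+1$ frame points. Lemma 2(i) supplies $i-1$ ring points, which is enough.

(3) We have $u=u_\mu$, and $H$ contains exactly $b$ frame points. By Lemma 3(i), the pivot $w$ on $L_{i,\mu}$ is not in $H$. Since $u_R\to u_\mu$, the maximum of $u_R'x$ over $Q_i$ is eventually attained on the edge $Q_i\cap L_{i,\mu}$. Hence $H$ meets that edge. The complement of $H$ is convex, so (3.1) forces $z\in H$. Together with the $i-1$ ring points whose limits lie strictly beyond the line $u_\mu'x=r_ic$, this gives $b+i$ points. ∎

It remains to treat the outer contours and the few contours at which the recursion stops.

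**PROPOSITION 1.** *For all sufficiently large $R$, every admissible choice yields data sets with properties* (a)–(d) *of Theorem* 1.

*Proof.* Lemma 4 covers the levels $b+2\le k\le b+2m-1$. We consider the four remaining ranges.

(1) Let $k\le b$. By Lemma 3(i), a halfplane $H(u,s)$ with fewer than $k$ points of either data set has $s>3/2$. It then contains no ring point, so its counts in $X_n$ and $Y_n$ agree. By Lemma 1 the contours agree.

(2) Let $k=b+1=j$. Each halfplane $H(u_\nu,(1+\varepsilon)c)$ contains no ring point. It misses the five pairs whose normal is $\pm u_\nu$ and contains one point of every other pair, which makes $b$ points. Thus both $j$th contours lie in $(1+\varepsilon)Q$.

Conversely, let $H$ meet $(1-\varepsilon)Q$. By Lemma 3(i) it contains at least $b$ frame points. If it contains exactly $b$, then its limit is $(u_\nu,s)$ for some $\nu$, with $s\le(1-\varepsilon)c<r_1c$. In that case it also contains a ring point of each data set. This proves (b).

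(3) Let $b+2m\le k\le b+2m+3$. By (2.3) and Lemmas 2(i) and 3(iv), each halfplane $H(u_\nu,\rho c)$ contains $b+2m-1$ points of either data set. So both contours lie in $\rho Q$.

Now let $H$ meet $\rho Q$ and contain at most $b+2m+2$ points of one of the data sets. By Lemma 1, it suffices to show that $H$ contains equally many points of the other. Its limit $(u,s)$ satisfies $s\le\rho h(u)$. By (2.2) it contains at least $2m-1$ ring points of the first set, hence at most $b+3$ frame points.

If $u\in V$, then (2.2) and Lemma 3(ii) would give at least $2m+b+3$ points, which is too many. Lemma 3(iii) therefore shows that $u=u_\nu$ and $t\le s\le\rho c$. By (2.3) and Lemma 2(i), no model point lies on the limiting line, and $H$ contains exactly $2m-1$ ring points of each data set. The two counts agree.

(4) Let $k\ge b+2m+4$. For $v\in V_X$, two arms of $X^\circ$ make an acute angle with $v$ and three make an obtuse angle. Hence, for a small fixed $\delta>0$, the halfplane $H(v,-\delta)$ contains exactly $2m$ ring points of $X_n$. It misses the two pairs with normal $v$ and contains one point of every other pair. Its total is $b+2m+3<k$. The three halfplanes with $v\in V_X$ cover the plane, so $D_k(X_n)=\varnothing$. Using $V_Y$ gives $D_k(Y_n)=\varnothing$.

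This proves (a). The model points are distinct and the frame points tend to infinity, so (2.5) gives (c). Finally, $H(e_0,0)$ contains $3m$ ring points of $X_n$ and $2m$ ring points of $Y_n$, which gives (d). ∎

## 4. PROOF FOR DATA SETS IN GENERAL POSITION

The recursion (2.4) creates collinear triples on purpose, but none of these triples lies within one data set. We now remove all collinearities within each set.

Regard the coordinates of the frame and of rings 0 and 1 as independent parameters. The coordinates of all other points are rational functions of them. So is the determinant that tests whether three given points are collinear.

**LEMMA 5.** *For any three different points of $X_n$, or of $Y_n$, this determinant is not identically zero.*

*Proof.* A frame point that is not a pivot can be moved without moving any other point, so the claim holds for every triple containing one. It also holds for three pivots.

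For the other triples it suffices to find one parameter value, admissible or not, at which (2.4) is defined and the points are not collinear. Take $w_\mu=Te_\mu$ and

$$z_{d,\nu}=\xi_de_\nu+\eta_de_\nu^\perp\qquad(d=0,1),$$

and let $T\to\infty$. The lines in (2.4) then have limiting normals $u_\nu$ and $u_{\nu-1}$. If ring $i-2$ has limiting coefficients $(\xi,\eta)$, then those of ring $i$ satisfy

$$\tilde\xi\cos18^\circ\pm\tilde\eta\sin18^\circ=\xi\cos54^\circ\pm\eta\sin54^\circ .$$

By (2.1), it follows that

$$z_{2l+d,\nu}\to\xi_d\varphi^{-l}e_\nu+\eta_d\varphi^{2l}e_\nu^\perp. \tag{4.1}$$

Call $d$ the *class* of the point. As $(\xi_d,\eta_d)$ varies, the limit of a point of class $d$ ranges over the whole plane, while the other class stays fixed. We distinguish three kinds of triples.

(i) *Two pivots and one ring point.* If the pivots are not opposite, their line recedes to infinity. If they are opposite, their line is fixed, and we choose the limit (4.1) outside it.

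(ii) *One pivot $w_\mu$ and two ring points.* We need the limiting difference of the ring points not to be parallel to $e_\mu$. This is easily arranged if their classes differ. Otherwise the difference is $\xi_dA+\eta_dB^\perp$, where

$$A=\varphi^{-l}e-\varphi^{-\tilde l}\tilde e,\qquad B=\varphi^{2l}e-\varphi^{2\tilde l}\tilde e,$$

and $e,\tilde e$ are arm directions of the same data set. With $q=\varphi^{l-\tilde l}$ we compute

$$A'B=(\varphi^l+\varphi^{\tilde l})\bigl(1-(q+q^{-1}-1)\,e'\tilde e\bigr).$$

The points have the same class and belong to the same data set, so $l-\tilde l$ is even. Since $\varphi^2+\varphi^{-2}=3$, the number $q+q^{-1}-1$ is a positive integer, and it equals 1 only if $l=\tilde l$. Moreover, $e'\tilde e$ is irrational unless $e=\tilde e$. Hence $A'B\ne0$ for different points. The vectors $A$ and $B^\perp$ are then linearly independent, so the difference can take any direction.

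(iii) *Three ring points.* If both classes occur, fix the two points of the same class at their distinct model positions and move the third off their line. Assume now that all three have class $d$.

If all three have the same index $\nu$, take $\xi_d=\eta_d=1$. Their limits are distinct points of the strictly convex curve $\{\lambda e_\nu+\lambda^{-2}e_\nu^\perp;\ \lambda>0\}$. If exactly two have the same index, take $(\xi_d,\eta_d)=(1,0)$. Two limits then lie on one arm, and the third is not on the line spanned by that arm.

Finally, suppose that the three indices differ. A line through nonzero points of three arms has the form $g'x=1$. These arms lie in an open halfplane, so their directions are $e_{\nu-2},e_\nu,e_{\nu+2}$ for some $\nu$. From $e_\nu=\varphi(e_{\nu-2}+e_{\nu+2})$ we get $g'e_\nu>g'e_{\nu\pm2}>0$. The middle point is therefore strictly the closest to the origin.

Collinearity at $(\xi_d,\eta_d)=(1,0)$ would thus force the middle point to have the strictly largest $l$. At $(0,1)$ the arms are rotated by $90^\circ$ and the radii are $\varphi^{2l}$, so collinearity would force it to have the strictly smallest $l$. At least one of these choices gives noncollinear limits.

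In every case, a sufficiently large finite $T$ gives the required parameter value. ∎

*Proof of Theorem 1.* Fix $R$ so large that Proposition 1 applies. The admissible parameters form a nonempty open set. By Lemma 5, those for which $X_n$ or $Y_n$ has a collinear triple lie in the zero sets of finitely many nonzero polynomials, which have Lebesgue measure zero. Any other admissible choice has all the stated properties. ∎

## 5. OPTIMALITY AND HIGHER DIMENSIONS

We conclude by showing that the number $2j+8$ is nearly the smallest possible. The underlying fact, that outer contours determine outer observations, is implicit in the reconstruction of Struyf and Rousseeuw (1999). We include a short proof for arbitrary position.

**THEOREM 2.** *Let $X_n,Y_n\subset\mathbb R^p$ satisfy $D_k(X_n)=D_k(Y_n)$ for all $k<j$. Then they have at least $\min(n,2j-2)$ points in common, counted with multiplicity.*

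*Proof.* Call a direction $u$ *generic* if $u'x$ takes different values at different locations in $X_n\cup Y_n$. For such $u$, list each data set in decreasing order of $u'x$. We claim that the first $\min(n,j-1)$ entries of the two lists agree. Applying this to $u$ and $-u$ proves the theorem.

If the claim fails, let $k<j$ be the smallest position at which the lists differ for some generic $u$. Let $x\in X_n$ and $y\in Y_n$ be the $k$th entries, and assume by symmetry that $u'x>u'y$. The halfspace $\{z;\ u'z\ge u'x\}$ contains only the first $k-1$ entries of $Y_n$. Consequently $X_n$ has more copies of $x$ than $Y_n$, and $x\notin D_k(Y_n)=D_k(X_n)$.

Hence some halfspace $\{z;\ v'z\ge v'x\}$ contains at most $k-1$ points of $X_n$. A small change of $v$ makes it generic without adding points. All copies of $x$ in $X_n$ are then among the first $k-1$ entries in direction $v$. By the minimality of $k$, these entries also occur in $Y_n$. So $Y_n$ has at least as many copies of $x$ as $X_n$, a contradiction. ∎

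**COROLLARY 1.** *Let $p\ge2$, $j\ge33$, $m\ge5$ and $n=2j+8+5m$. Among pairs of data sets of size $n$ in $\mathbb R^p$, in arbitrary position, whose contours agree at all levels other than $j$, the smallest number of common points lies between $2j-2$ and $2j+8$.*

*Proof.* The lower bound is Theorem 2. For the upper bound, place the data sets of Theorem 1 in a plane of $\mathbb R^p$. The depth is unchanged in that plane and is zero outside it. ∎

Our construction does not cover the levels $j\le32$, in particular the convex hull, and it gives general position only for $p=2$. It also relies on exact incidences and widely different scales, so it says nothing about typical random samples. It does show that no procedure valid for all data sets can recover more than $2j+8$ observations with certainty from the contours other than $D_j$, for the values of $j$ and $n$ in Theorem 1, even when $n$ is known.
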